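# High-dimensional transfer learning from many unaligned ordinal scales

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transfer learning from $M$ sources with $m$ observations each, when every domain records an ordinal response on its own scale. The links, thresholds and covariate distributions are unknown and domain-specific. The sources share only an $s$-sparse direction in $\mathbb R^p$. For bounded error densities and covariate densities of Hölder order $\alpha\in(0,1]$, we prove that the minimax squared error for this direction has the exact order

$$
\frac{s\log(ep/s)}{Mm}+\Big\{\frac{s\log(ep/s)}{Mm^2}\Big\}^{4/5}+\Big\{\frac{s^{1+2\alpha}}{(Mm^2)^{2+2\alpha}}\Big\}^{1/(3+2\alpha)}
$$

whenever this quantity is at most one. The first term is the rate for aligned data. The other two are the price of unalignment, and they give a sharp threshold for the number of observations needed per scale. The upper bound uses matched pairs, with a bandwidth that depends on the direction being estimated. We also obtain matching bounds for a shifted target and for its excess ranking risk.

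## 1 Introduction

Transfer learning uses data from related sources to estimate a target model. Its benefit is well understood for high-dimensional linear and generalized linear models (Bastani, 2021; Li et al., 2022; Tian and Feng, 2023). In those models, informative sources contribute through their total sample size $N$, and a shared sparse coefficient is learned with squared error $s\log p/N$. All domains are assumed to measure the response on one scale.

Fu and Yang (2026) removed this assumption for ordinal outcomes. They considered one source, known cumulative links and a stability condition on the pooled population minimizer. They recovered the usual rate, with no additional cost for the source thresholds, and left unknown links open. Tian (2026) allowed unknown links in several single-index sources. That method estimates the index and the covariate score of each source separately, so every source must be large.

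In applications, the number of scales often grows with the data. Each hospital, examiner or annotator grades a modest number of cases, applies its own standard and sees its own case mix. The scales are then incidental parameters (Neyman and Scott, 1948). This raises two questions. How many observations per scale make unaligned data as informative as aligned data? What can be achieved with fewer?

The closest results concern discrete choice. Manski (1987) removed unit-specific effects by comparing two observations of the same unit. Estimators of this type converge at the cube-root rate (Kim and Pollard, 1990), and faster under smoothness conditions (Horowitz, 1992). Their high-dimensional versions have rates that are, up to logarithms, powers of $s\log p/n$ (Mukherjee et al., 2021; Feng et al., 2022). These models do not use the fact that a source is a random sample from a fixed population, and their lower bounds do not apply to our problem. With a known parametric model and fixed dimension, bias correction succeeds when $m\gg M^{1/3}$ (Hahn and Newey, 2004). For a single sample with an unknown monotone link, Dai et al. (2022) estimate a sparse index at rate $n^{-1/3}$, up to sparsity and logarithmic factors.

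This paper answers both questions. Our contributions are as follows.

**Exact minimax rate.** We determine the rate for all $M\ge1$, $m\ge2$ and $2\le s\le p$, with no logarithmic gap. It has three regimes. In one of them the exponent is $4/5$, however small $\alpha$ is. In another, the ambient dimension $p$ does not appear.

**Threshold for pooling.** We give a necessary and sufficient condition for the aligned rate. For Lipschitz covariate densities it is $M\lesssim m^3s\log(ep/s)$.

**Multiscale method.** We show that the bias of matching lies in an ellipsoid that has small trace and can be learned from the covariates. Our estimator uses narrow matching windows only in the few directions where this ellipsoid is long. It estimates no link and needs no pooling stability condition.

Several ingredients come from earlier work:

- differencing observations with nearly equal indices (Ahn and Powell, 1993);
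- iterative hard thresholding (Jain et al., 2014; Dai et al., 2022);
- learning a subspace from cross-products within small tasks (Kong et al., 2020);
- recursion into leading eigenspaces, used in robust estimation (Lai et al., 2016);
- lower bounds based on correlated perturbations of two nuisance functions (Robins et al., 2009).

Section 2 gives the model and the algorithms. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

## 2 Problem Formulation

### 2.1 Preliminaries

For $1\le k\le p$, let $\mathbb S_k$ be the set of unit vectors in $\mathbb R^p$ with at most $k$ nonzero coordinates, and put $d_k=k\log(ep/k)$. A sparsity level above $p$ is read as $p$. For a vector $y$ and a symmetric matrix $A$, define

$$
\|y\|_{(k)}=\sup_{v\in\mathbb S_k}v^\top y,\qquad \|A\|_{(k)}=\sup_{v\in\mathbb S_k}|v^\top Av|.
$$

The map $H_k$ keeps the $k$ coordinates of largest magnitude and sets the others to zero. Write $\bar x=x/\|x\|_2$, with $\bar0=0$, and let $e_1,\ldots,e_p$ be the coordinate vectors. Ties are broken by fixed rules.

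For random variables, $\|\cdot\|_{L^q}$ is the moment norm, and $\|\cdot\|_{\psi_1},\|\cdot\|_{\psi_2}$ are the sub-exponential and sub-Gaussian norms. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed constants in the assumptions.

### 2.2 Cumulative-Link Models with Unknown Scales

Domain $j=0$ is the target, with $n_0\ge2$ observations. Domains $j=1,\ldots,M$ are sources, with $m\ge2$ observations each. All observations are independent. In domain $j$, the covariate $X\in\mathbb R^p$ has distribution $Q_j$, and the response $Y\in\{1,\ldots,K_j\}$ satisfies

$$
\mathbb P(Y\le y\mid X)=F_j(\tau^j_y-\theta_j^\top X),\qquad y=1,\ldots,K_j-1. \tag{1}
$$

The class counts $K_j\ge2$ are known and arbitrary. The covariate distributions $Q_j$, the distribution functions $F_j$ and the thresholds $\tau^j_1\le\cdots\le\tau^j_{K_j-1}$ are unknown. An unknown link absorbs the length of the coefficient, so we take $\|\theta_j\|_2=1$.

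We use the score $S=(Y-1)/(K_j-1)\in[0,1]$. It satisfies

$$
\mathbb E(S\mid X)=g_j(\theta_j^\top X),\qquad g_j(z)=\frac1{K_j-1}\sum_{y<K_j}\{1-F_j(\tau_y^j-z)\}.
$$

The domains are related through a reference direction $\theta\in\mathbb S_s$, where $2\le s\le p$:

$$
\max_{1\le j\le M}\|\theta_j-\theta\|_2\le\eta,\qquad \|\theta_0-\theta\|_1\le h. \tag{2}
$$

The goal is to estimate $\theta_0$.

### 2.3 Estimation Procedure

Define the rate function

$$
\rho^2(k;M,m)=\frac{d_k}{Mm}+\Big(\frac{d_k}{Mm^2}\Big)^{4/5}+\Big\{\frac{k^{1+2\alpha}}{(Mm^2)^{2+2\alpha}}\Big\}^{1/(3+2\alpha)}, \tag{3}
$$

where $\alpha$ is the smoothness index in condition C2 below.

For a unit vector $u$, let $f_{j,u}$ be the density of $u^\top X$ under $Q_j$. For a collection of $M$ domains, put

$$
\Gamma(u)=\frac1M\sum_j\int_{-1}^1f_{j,u}(z)^2\operatorname{Cov}_j(S,X\mid u^\top X=z)\,dz,\qquad \Gamma(0)=\frac1M\sum_j\operatorname{Cov}_j(S,X). \tag{4}
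$$

If the domains have a common direction, $\Gamma$ vanishes there, whatever their scales are. Algorithm 1 estimates $\Gamma(u)$. It uses a small constant $c_b\in(0,1)$ and the Cramér–von Mises kernel

$$
\mathcal K(t,t')=\int_0^1(\mathbf 1\{t\le\sigma\}-\sigma)(\mathbf 1\{t'\le\sigma\}-\sigma)\,d\sigma .
$$

---

**Algorithm 1: Multiscale Score**

**Require:** $M$ domains with $m$ observations each; a unit vector $u$; a level $k$.

1. **Bandwidths.** Put $P=Mm^2$ and $\delta=\rho(k;M,m)$. Let $b_0$ be the largest power of $1/2$ not exceeding $c_bd_k/(P\delta^2)$. Put $b_l=2^{-l}b_0$, and let $J$ be the first $l\ge0$ with $b_l^{1+\alpha}\le\delta$.

2. **Matching.** For each $l\le J$, divide $[-1,1)$ into intervals of length $b_l$. In each domain, for each interval containing at least two values of $u^\top X$, pair the first two such observations. Denote a pair by $(X,S),(X',S')$, and its relative positions in the interval by $U,U'\in[0,1)$. With $P_l=M\binom m2b_l$ and sums over the pairs, compute
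$$
G_l=\frac1{2P_l}\sum(S-S')(X-X'),\qquad
\hat A_l=\frac1{2P_l}\sum\{\mathcal K(U,U')+b_l^{2\alpha}\}(XX'^\top+X'X^\top).
$$

3. **Reduction of directions.** Let $\mathcal V_0\subset\mathbb S_k$ be the union, over supports of size $k$, of minimal $1/2$-nets of the unit sphere. For $l<J$, put
$$
q_l=Pb_l\delta^2/k,\qquad r_l=k\min(q_l^{3/2},q_l^{1/2}).
$$
Among maps $\Pi:\mathcal V_l\to\mathcal V_l$ taking at most $e^{r_l}$ values, let $\Pi_l$ minimize $\max_v(v-\Pi v)^\top\hat A_l(v-\Pi v)$. Set $\mathcal V_{l+1}=\Pi_l(\mathcal V_l)$. Finally, set $\Pi_J=0$.

4. **Combination.** For $v\in\mathcal V_0$, put $v_0=v$, $v_{l+1}=\Pi_lv_l$ and
$$
\hat\Gamma[v]=\sum_{l=0}^J(v_l-v_{l+1})^\top G_l .
$$

**Ensure:** A minimizer $\hat G(u)$ of $\max_{v\in\mathcal V_0}|v^\top y-\hat\Gamma[v]|$ over $y\in\mathbb R^p$.

---

If $J=0$, the output is $G_0$, and Steps 3–4 can be skipped. For $u=0$, let $\hat G(0)$ be the average of $(S-S')(X-X')/2$ over the $M\lfloor m/2\rfloor$ disjoint pairs of consecutive observations within domains.

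The next algorithm uses small constants $\gamma,c_0>0$ and a large integer $C_a$. Their choice, and that of $c_b$, is given in Supplement A.4.

---

**Algorithm 2: Sparse Descent**

**Require:** $M$ domains with $m$ observations each; an anchor $x_a\in\mathbb R^p$; a level $k$.

1. **Splitting.** Put $\delta=\rho(k;M,m)$, and return $e_1$ if $\delta>c_0$. Otherwise form disjoint batches $t=1,\ldots,t_0$, where $t_0=\lceil C_a\log(1/\delta)\rceil$. If $M\ge m$, batch $t$ contains $\lfloor M/(2t^2)\rfloor$ whole domains. If $M<m$, it contains $\lfloor m/(2t^2)\rfloor$ observations from each domain.

2. **Iteration.** Start from $x=0$. For $t=t_0,\ldots,1$, compute $\hat G(\bar x)$ from batch $t$ at level $(C_a+1)k$, and update
$$
x\leftarrow x_a+H_{C_ak}\{(1-\gamma^2)x+\gamma^2\bar x+\gamma\hat G(\bar x)-x_a\}.
$$

**Ensure:** $\bar x$, or $e_1$ if $x=0$.

---

The transfer procedure pools and then corrects, as in Li et al. (2022) and Fu and Yang (2026).

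---

**Algorithm 3: Transfer Algorithm**

1. **Pooling step.** Obtain $\tilde\theta$ by applying Algorithm 2 to the sources, with anchor $0$ and level $s$.
2. **Target correction step.** If $h\le\sqrt{\log p/n_0}$, set $\hat\theta_0=\tilde\theta$. Otherwise obtain $\hat\theta_0$ by applying Algorithm 2 to the target, with anchor $\tilde\theta$ and level $\lceil h\sqrt{n_0/\log p}\,\rceil$.

**Ensure:** $\hat\theta_0$.

---

## 3 Main Results

### 3.1 Assumptions and Parameter Space

Fix $\alpha\in(0,1]$ and positive constants $\kappa,L,T$. We require the following in every domain.

**C1.** For all orthonormal $u,v$, the vector $(u^\top X,v^\top X)$ has a density. This density is at least $1/\kappa$ on $[-1,1]^2$ and at most $\kappa\exp(-\|t\|_2^2/\kappa)$ at each $t\in\mathbb R^2$.

**C2.** For each unit vector $u$, put $\nu_{j,u}(z)=f_{j,u}(z)\,\mathbb E_j(X\mid u^\top X=z)$. For $z,z'\in[-1,1]$,

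$$
|f_{j,u}(z)-f_{j,u}(z')|+\|\nu_{j,u}(z)-\nu_{j,u}(z')\|_2\le\kappa|z-z'|^\alpha .
$$

**C3.** The thresholds lie in $[-T,T]$. The distribution $F_j$ has a density that is at most $L$ on $\mathbb R$ and at least $1/L$ on $[-T-2,T+2]$.

Let $\Theta=\Theta(s,\eta,h)$ consist of all $(\theta,\{\theta_j,Q_j,F_j,\tau^j\}_{j=0}^M)$ satisfying (2) and C1–C3.

**Remark 3.1 (Interpretation of C1–C3).** Let $\|\mu_j\|_2$ be bounded, and let the eigenvalues of $\Sigma_j$ be bounded above and away from zero. Then C1–C2 hold if the density of $Q_j$ relative to $N(\mu_j,\Sigma_j)$ is $\alpha$-Hölder and is bounded above and away from zero. These conditions are stronger than the sub-Gaussian condition of Fu and Yang (2026). Some strengthening is needed, since discrete covariates need not identify a direction when the link is unknown.

Condition C3 covers their links after rescaling, provided the coefficient norm is bounded away from zero. It requires no log-concavity, no threshold gaps and no bound on $K_j$.

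### 3.2 Convergence Rates for Estimation

Write $d=d_s$, $N=Mm$, $P=Mm^2$ and $\rho=\rho(s;M,m)$. Put

$$
\varrho_h^2=h\sqrt{\frac{\log p}{n_0}}\wedge h^2 .
$$

**Lemma 3.2 (Pooled Estimation Bound).** Uniformly over $\Theta$,

$$
\mathbb E\|\tilde\theta-\theta\|_2^2\le C(\rho^2+\eta^2).
$$

*Proof.* See Supplement A.

**Theorem 3.3 (Target Upper Bound).** Uniformly over $\Theta$, Algorithm 3 satisfies

$$
\mathbb E\|\hat\theta_0-\theta_0\|_2^2\le C\Big[\frac dN+\Big(\frac dP\Big)^{4/5}+\Big(\frac{s^{1+2\alpha}}{P^{2+2\alpha}}\Big)^{1/(3+2\alpha)}+\eta^2+\varrho_h^2\Big]. \tag{5}
$$

*Proof.* See Supplement B.

**Theorem 3.4 (Minimax Lower Bound).** Let $\kappa,L$ be sufficiently large, and fix $\alpha_0\in(0,1)$. Suppose that $\rho,\eta,\varrho_h\le1$ and $h\sqrt{n_0/\log p}\le p^{\alpha_0}$. Then

$$
\inf_{\hat\theta_0}\sup_\Theta\mathbb E\|\hat\theta_0-\theta_0\|_2^2\ge c\Big[\Big\{(\rho^2+\eta^2)\wedge\frac s{n_0}\Big\}+\varrho_h^2\Big]. \tag{6}
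$$

The bound remains true under all of the following restrictions:

- The thresholds are any known points of $\ell\mathbb Z\cap[-T,T]$, for a fixed $\ell\in(0,1]$.
- The target has the logistic link and $N(0,I_p)$ covariates.
- Each source covariate density is between $1/2$ and $3/2$ times the $N(0,I_p)$ density.

*Proof.* See Supplement C.

The bounds (5) and (6) match whenever $\rho^2+\eta^2\lesssim s/n_0$. Otherwise, (6) shows that the sources can improve the target-only rate $d/n_0+\varrho_h^2$ by at most a factor of order $\log(ep/s)$.

**Corollary 3.5 (Threshold for Pooling).** Let $\eta=h=0$ and $\rho^2\le1\wedge(s/n_0)$, with $\kappa,L$ as in Theorem 3.4. The minimax risk is of order $d/N$ if and only if

$$
m\gtrsim\Big(\frac Nd\Big)^{1/4}\quad\text{and}\quad m\gtrsim\Big(\frac{Ns^{1+2\alpha}}{d^{3+2\alpha}}\Big)^{1/(2+2\alpha)} .
$$

For $\alpha=1$, this is equivalent to $M\lesssim dm^3$.

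*Proof.* The risk is of order $\rho^2$. The two conditions state that the second and third terms of (3) are $O(d/N)$. For $\alpha=1$, the first condition implies the second because $1\le s\le d$. ∎

**Remark 3.6 (Interpretation of the three terms).** Windows of width $b\le1/m$ supply about $Pb$ pairs, so the variance is $d/(Pb)$. If the conditional mean of the covariates oscillates by $a$ within a window, matching has bias of order $ab$.

The direction of this oscillation cannot be located when $Pba^4\lesssim d$. Balancing the resulting bias against the variance gives $(d/P)^{4/5}$, independently of $\alpha$. Stronger oscillations can be located, but C2 allows an amplitude of only $b^\alpha/\sqrt k$ in $k$ directions at once. The case $k\asymp s$ gives the third term.

Both terms come from the interaction of unalignment with covariate shift. If all covariates are $N(0,I_p)$, then $\mathbb E_j(SX)$ is proportional to $\theta_j$ and no matching is needed (Plan and Vershynin, 2016).

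**Remark 3.7 (Comparison with earlier rates).** For $M=1$, we have $\rho^2\asymp d/m$. Thus, with one large source, the coefficient rate of Fu and Yang (2026) holds for the direction even when both links are unknown.

With many sources, the usual balance of bias and variance at one bandwidth gives

$$
\rho_1^2=\frac dN+\Big(\frac dP\Big)^{(2+2\alpha)/(3+2\alpha)} . \tag{7}
$$

For $m=2$, the exponent ranges from the maximum score value $2/3$ to the smoothed maximum score value $4/5$. Theorem 3.3 shows that (7) is polynomially suboptimal in high dimension when $\alpha<1$. For example, if $m=2$, $s=p$ and $M^{2/7}\le p\le M$, the minimax rate from the sources is $(p/M)^{4/5}$ for every $\alpha\in(0,1]$.

### 3.3 Minimax Optimality for Excess Risk

A direction predicts how two cases are ordered. For independent target observations $(X,S)$ and $(X',S')$, define

$$
R_0(u)=\mathbb E[(S-S')_+\mathbf 1\{u^\top X<u^\top X'\}],\qquad \mathcal E_0(u)=R_0(u)-R_0(\theta_0).
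$$

For a binary target, $R_0(u)$ is proportional to one minus the AUC of the score $u^\top X$.

**Theorem 3.8 (Excess Ranking Risk).** Under C1 and C3, $\mathcal E_0(u)\asymp\|u-\theta_0\|_2^2$ for all unit vectors $u$. Hence (5) holds for $\mathbb E\mathcal E_0(\hat\theta_0)$, and (6) holds for the minimax excess risk over data-dependent linear scores.

*Proof.* See Supplement D.

### 3.4 Polynomial-Time Algorithms

Steps 3–4 of Algorithm 1 involve exponentially many directions. In the following cases, that search can be avoided.

**Proposition 3.9.** Uniformly over $\Theta$, polynomially many arithmetic operations and eigendecompositions suffice to attain:

1. the bound (5) when $\alpha=1$, for every $s$;
2. the bound (5) when $s=p$, for every $\alpha$;
3. the bound $C(\rho_1^2+\eta^2+\varrho_h^2)$, for every $s$ and $\alpha$.

In the second case, $\Pi_l$ for $l<J$ is replaced by the projection onto the $\lfloor r_l\rfloor$ leading eigenvectors of $\hat A_l$, and

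$$
\hat G(u)=\sum_{l=0}^J\Pi_0\cdots\Pi_{l-1}(I_p-\Pi_l)G_l .
$$

*Proof.* See Supplement D.

## 4 Discussion

We have determined what is lost when ordinal data are spread over many unknown scales. Above the threshold in Corollary 3.5, the rate is the same as for a single scale. Below it, accuracy is governed by the number of within-source pairs, and in high dimension our estimator benefits from matching at different resolutions in different directions.

Several questions remain. First, our tuning uses $s$, $h$, $\alpha$ and the constants in C1–C3, and we have not studied adaptation or numerical performance. Second, for $s\ll p$ and $\alpha<1$, our optimal estimator is not polynomial-time. The step that prevents this resembles sparse principal component analysis, so there may be a computational gap. Finally, the least favorable error densities are bounded but not smooth. The upper bounds apply to smoother or log-concave errors and to smoother covariates, but faster rates may be possible in those classes.

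# Supplementary Material

## A Proof of Lemma 3.2

By C3, each $g_j$ is nondecreasing and $L$-Lipschitz, and $g_j'\ge1/L$ almost everywhere on $[-2,2]$. By C1, $f_{j,u}\asymp1$ on $[-1,1]$.

Let $v\perp u$ be a unit vector. Given $u^\top X=z\in[-1,1]$, the density of $v^\top X$ is at least $c$ on $[-1,1]$ and at most $Ce^{-t^2/\kappa}$ at each $t$. Decomposing a vector $y$ along and orthogonally to $u$ gives, for almost every such $z$,

$$
\|y^\top X\|_{\psi_2}\le C\|y\|_2\quad\text{conditionally on }u^\top X=z. \tag{A.1}
$$

The same bound holds unconditionally, and conditionally on $u^\top X\in I$ for an interval $I\subset[-1,1]$.

### A.1 Covering the Sparse Directions

For a positive semidefinite matrix $A$, write $\|y\|_A^2=y^\top Ay$. The following bound does not involve $p$.

**Lemma A.1.** Let $A\succeq0$, let $\mathcal V\subset\mathbb S_k$ be finite, and let $r>0$. There is a map $\Pi:\mathcal V\to\mathcal V$ with at most $e^r$ values such that

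$$
\max_{v\in\mathcal V}\|v-\Pi v\|_A^2\le C\operatorname{tr}(A)\,r^{-1}e^{-cr/k}.
$$

*Proof.* Assume $D=\operatorname{tr}A>0$. We first show that any finite $\mathcal W\subset\mathbb S_k$ with pairwise $\|\cdot\|_A$-distances above one satisfies

$$
\log|\mathcal W|\le C_*k\log(1+D/k). \tag{A.2}
$$

Sudakov's inequality (Vershynin, 2018, Section 7.4) gives

$$
\sqrt{\log|\mathcal W|}\le C\,\mathbb E\max_{v\in\mathcal W}v^\top A^{1/2}Z\le C\sqrt D,\qquad Z\sim N(0,I_p).
$$

This proves (A.2) when $D\le k$.

For $D>k$, we use a weighted form of Maurey's empirical method. Put $a_i=A_{ii}$. Coordinates with $a_i=0$ do not affect $\|\cdot\|_A$ and are omitted. Given $v\in\mathcal W$, round each $32\sqrt k\,a_iv_i$ independently to an adjacent integer $N_i$, preserving its mean. Then $N_i=0$ outside the support of $v$, and

$$
\operatorname{Var}N_i\le\mathbb E|N_i|=32\sqrt k\,a_i|v_i|.
$$

The vector with coordinates $w_i=N_i/(32\sqrt k\,a_i)$ therefore satisfies

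$$
\mathbb E\|w-v\|_A^2=\sum_ia_i\operatorname{Var}w_i\le\frac{\|v\|_1}{32\sqrt k}\le\frac1{32}.
$$

Put $\mathcal C=\sum_{i:N_i\ne0}\{\log_+(1/a_i)+2\log|N_i|\}$. Jensen's inequality and $\log(1+xy)\le\log(1+x)+y$ give

$$
\mathbb E\mathcal C\le\sum_i\frac{\mathbb E|N_i|}{a_i}+2\sum_{i:v_i\ne0}\{\log(1+a_i)+32\sqrt k|v_i|\}\le96k+2k\log(1+D/k).
$$

By Markov's inequality, some realization has $\|w-v\|_A<1/2$ and $\mathcal C\le Ck\log(1+D/k)$. Choose one for each $v$. Distinct points of $\mathcal W$ then have distinct integer vectors.

Give an integer vector the weight $\prod_{i:N_i\ne0}ka_i/(DN_i^2)$. The total weight of all integer vectors is at most $\prod_i(1+4ka_i/D)\le e^{4k}$. Each chosen vector has weight at least $(k/D)^ke^{-\mathcal C}$. This proves (A.2).

Now put $\epsilon^2=D/[k\{e^{r/(C_*k)}-1\}]$. By (A.2) for $A/\epsilon^2$, a maximal subset of $\mathcal V$ with distances above $\epsilon$ has at most $e^r$ points. Let $\Pi$ map to the nearest of them. The result follows from $e^x-1\ge xe^{x/2}$. ∎

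### A.2 Concentration for Matched Pairs

Fix a unit vector $u$ and a level $l$ of Algorithm 1. For an interval $I$ at this level, put $p_{jI}=Q_j(u^\top X\in I)\asymp b_l$. Let $\omega_{jI}$ be the probability that $I$ supplies a pair in domain $j$. Then

$$
\binom m2p_{jI}^2(1-mp_{jI})\le\omega_{jI}\le\binom m2p_{jI}^2,\qquad \sum_{j,I}\omega_{jI}\le CP_l. \tag{A.3}
$$

Write $\mathbb E_{jI}$ for expectation over independent $X,X'$ drawn from $Q_j(\cdot\mid u^\top X\in I)$.

**Lemma A.2.** Suppose $\|\Psi_{jI}(X,X')\|_{\psi_1}\le1$ under $\mathbb E_{jI}$. Let $Z=P_l^{-1}\sum\Psi_{jI}(X,X')$, summed over the selected pairs. Then $\mathbb EZ=P_l^{-1}\sum_{j,I}\omega_{jI}\mathbb E_{jI}\Psi_{jI}$, and for $x>0$,

$$
\mathbb P\{|Z-\mathbb EZ|>C(\sqrt{x/P_l}+x/P_l)\}\le4e^{-x}.
$$

*Proof.* Given the interval labels of all observations, the selected pairs are independent and have the stated conditional laws. This gives the mean.

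By treating positive and negative parts separately, we may assume $\Psi_{jI}\ge0$. Let $N_{jI}$ be the interval counts, and put $\phi_{jI}=\mathbb E_{jI}e^{\lambda\Psi_{jI}}$ for $|\lambda|\le c$. Then

$$
\mathbb Ee^{\lambda P_lZ}=\mathbb E\prod_{j,I}[1+(\phi_{jI}-1)\mathbf 1\{N_{jI}\ge2\}].
$$

The factors are positive. As functions of the counts, they are either all nondecreasing or all nonincreasing. Multinomial counts are negatively associated, so the expectation of such a product is at most the product of the expectations (Joag-Dev and Proschan, 1983).

Since $\phi_{jI}-1\le\lambda\mathbb E_{jI}\Psi_{jI}+C\lambda^2$, (A.3) gives

$$
\mathbb Ee^{\lambda P_l(Z-\mathbb EZ)}\le e^{C\lambda^2P_l}.
$$

Chernoff's bound completes the proof. ∎

### A.3 Error of the Multiscale Score

**Proposition A.3.** Let $u$ be a fixed unit vector or zero. Put $a=\max_j\|\theta_j-u\|_2$, over the domains supplied to Algorithm 1. If $\delta=\rho(k;M,m)\le c$, then

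$$
\|\hat G(u)-\Gamma(u)\|_{(k)}\le C_0c_b^\alpha a+\zeta,\qquad \|\zeta\|_{L^4}\le C\delta .
$$

The constants $c,C$ may depend on $c_b$, but $C_0$ does not.

*Proof.* For $u=0$, the estimator is unbiased and averages $M\lfloor m/2\rfloor$ independent sub-Gaussian vectors. A net argument gives the result with $\|\zeta\|_{L^4}\le C\sqrt{d_k/(Mm)}$.

Let $u$ be a unit vector. We use only these consequences of (3):

$$
\frac{d_k}{P\delta^2}\le\frac1m,\qquad \frac{d_k}P\le\delta^{5/2},\qquad \Big(\frac k{P\delta^2}\Big)^{2+2\alpha}\le k\delta^2. \tag{A.4}
$$

Put $\lambda_l=\sqrt{d_k/P_l}$, and note that $P_l\asymp Pb_l$. Then

$$
mb_0\le c_b,\qquad b_0\le\delta^{1/2},\qquad \lambda_0\le C\delta,\qquad \lambda_J\le C\delta^{3/4},\qquad P_J^{-1/2}\le C\delta. \tag{A.5}
$$

The first three bounds follow from the definition of $b_0$, and they imply the last two if $J=0$. If $J\ge1$, then $b_J\ge\delta^{1/(1+\alpha)}/2\ge\delta/2$. The second inequality in (A.4) then bounds $\lambda_J$. The third gives $P\delta^2\ge\delta^{-1/(1+\alpha)}$, which bounds $P_J^{-1/2}$.

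In domain $j$, put $z=u^\top X$ and write

$$
S=g_j(z)+R+\varepsilon,\qquad R=g_j(\theta_j^\top X)-g_j(z),\qquad \mathbb E(\varepsilon\mid X)=0 .
$$

This splits $G_l=G_l^g+G_l^R+G_l^\varepsilon$. Put $B_l=\mathbb EG_l^g$ and $A_l=\mathbb E\hat A_l$. We omit the subscripts of $f$ and $\nu$.

*Step 1: the signal is nearly the same at all levels.* We have $|R|\le L|(\theta_j-u)^\top X|$. By (A.1), each of $|\mathbb E(R\mid z)|$, $\|\mathbb E(RX\mid z)\|_2$ and $\|\operatorname{Cov}_{jI}(R,X)\|_2$ is at most $Ca$. Lemma A.2 gives

$$
\mathbb EG_l^R=P_l^{-1}\sum_{j,I}\omega_{jI}\operatorname{Cov}_{jI}(R,X).
$$

By (A.3), replacing $\omega_{jI}/P_l$ with $p_{jI}^2/(Mb_l)$ changes this vector by at most $Camb_l$ in norm. Moreover,

$$
\frac{p_{jI}^2}{b_l}\operatorname{Cov}_{jI}(R,X)=\frac1{b_l}\int_I\!\int_If(z)\{\mathbb E(RX\mid z)f(z')-\mathbb E(R\mid z)\nu(z')\}\,dz\,dz'.
$$

By C2, replacing $z'$ with $z$ changes the right side by at most $Cab_l^{1+\alpha}$. The result is $\int_If^2\operatorname{Cov}(S,X\mid z)\,dz$. Summing over intervals and averaging over domains gives $\|\mathbb EG_l^R-\Gamma(u)\|_2\le Ca(b_l^\alpha+mb_l)$. Hence

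$$
\sum_{l=0}^J\|\mathbb EG_l^R-\Gamma(u)\|_2\le Cc_b^\alpha a, \tag{A.6}
$$

with a constant that does not depend on $c_b$.

*Step 2: the bias lies in an ellipsoid of small trace.* Put

$$
\mu_{jI}=\mathbb E_{jI}X,\qquad \beta_{jI}(\sigma)=\mathbb E_{jI}[(\mathbf 1\{U\le\sigma\}-\sigma)X].
$$

As a function of $z$, the factor $\mathbf 1\{U\le\sigma\}-\sigma$ has Lebesgue integral zero over $I$. Thus C2, (A.1) and $p_{jI}\asymp b_l$ give

$$
\|\beta_{jI}(\sigma)\|_2+|\mathbb P_{jI}(U\le\sigma)-\sigma|\le Cb_l^\alpha,\qquad \|\mu_{jI}\|_2\le C.
$$

Since the two members of a pair are conditionally independent,

$$
A_l=P_l^{-1}\sum_{j,I}\omega_{jI}\Big\{\int_0^1\beta_{jI}\beta_{jI}^\top\,d\sigma+b_l^{2\alpha}\mu_{jI}\mu_{jI}^\top\Big\}.
$$

If $z_I$ is the left endpoint of $I$, writing $g_j$ as the integral of its derivative gives

$$
\operatorname{Cov}_{jI}\{g_j(z),X\}=-b_l\int_0^1g_j'(z_I+b_l\sigma)\big[\beta_{jI}(\sigma)-\{\mathbb P_{jI}(U\le\sigma)-\sigma\}\mu_{jI}\big]\,d\sigma .
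$$

The vector $B_l$ is the sum of these covariances with weights $\omega_{jI}/P_l$. Cauchy–Schwarz and (A.3) now yield

$$
A_l\succeq0,\qquad \operatorname{tr}A_l\le Cb_l^{2\alpha},\qquad |y^\top B_l|\le Cb_l\|y\|_{A_l}\quad\text{for all }y. \tag{A.7}
$$

*Step 3: fluctuations of the covariates.* Put

$$
E_l=\|\hat A_l-A_l\|_{(2k)},\qquad V_l=\Big\|P_l^{-1}\sum(X-X')(X-X')^\top\Big\|_{(2k)}.
$$

Taking a $1/4$-net on each support gives $e^{Cd_k}$ vectors that determine the norms $\|\cdot\|_{(2k)}$ within a factor of two. Apply Lemma A.2 to each of them, using (A.1) and $|g_j(z)-g_j(z')|\le Lb_l$ within a pair. Since $\lambda_l\le1$, a union bound and integration of the tails give

$$
\big\|\|G_l^g-B_l\|_{(2k)}\big\|_{L^8}\le Cb_l\lambda_l,\qquad \big\|\|G_l^R-\mathbb EG_l^R\|_{(2k)}\big\|_{L^8}\le Ca\lambda_l, \tag{A.8}
$$

as well as $\|E_l\|_{L^8}\le C\lambda_l$ and $\|V_l\|_{L^8}\le C$.

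*Step 4: the accumulated bias.* For $v\in\mathcal V_0$, put $y_l=v_l-v_{l+1}$. Each $y_l$ is $2k$-sparse, $\|y_l\|_2\le2$, and $\sum_ly_l=v$.

For $l<J$, compare $\Pi_l$ with the map that Lemma A.1 provides for $A_l$. Its minimizing property gives

$$
\|y_l\|_{A_l}^2\le Cb_l^{2\alpha}r_l^{-1}e^{-cr_l/k}+8E_l .
$$

Put $w_l=\min(q_l,1/q_l)^{1/4}$. Since $q_l$ is geometric, $\sum_lw_l\le C$. By (A.4), $b_l^{2+2\alpha}\le q_l^{2+2\alpha}k\delta^2$. Therefore

$$
b_l^{2+2\alpha}r_l^{-1}e^{-cr_l/k}\le
\begin{cases}\delta^2q_l^{1/2},&q_l\le1,\\ \delta^2q_l^{7/2}e^{-c\sqrt{q_l}},&q_l>1.\end{cases}
$$

Both expressions are at most $C\delta^2w_l^2$. It follows from (A.7) that

$$
|y_l^\top B_l|\le C(\delta w_l+b_lE_l^{1/2}),\qquad l<J.
$$

At the last level, $|y_J^\top B_J|\le Cb_J^{1+\alpha}\le C\delta$. Also, by (A.5),

$$
\sum_lb_l\lambda_l\le\sum_lb_l\lambda_l^{1/2}\le Cb_0\lambda_0^{1/2}\le C\delta .
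$$

Together with Step 3, this proves

$$
\Big\|\max_{v\in\mathcal V_0}\Big|\sum_ly_l^\top G_l^g\Big|\Big\|_{L^4}\le C\delta. \tag{A.9}
$$

*Step 5: the response noise.* Condition on all covariates. This fixes the pairs, the sets $\mathcal V_l$ and the maps $\Pi_l$. The errors $\varepsilon$ are independent, centered and bounded, and the pairs at one level are disjoint. Hence $y_l^\top G_l^\varepsilon$ is conditionally sub-Gaussian with variance proxy $CV_l/P_l$.

As $v$ varies, $y_l$ takes at most $|\mathcal V_l|$ values. Using the moment bound for $V_l$, we obtain

$$
\big\|\max_v|y_l^\top G_l^\varepsilon|\big\|_{L^4}\le C\sqrt{(1+\log|\mathcal V_l|)/P_l}.
$$

For $l=0$, this is at most $C\lambda_0$. For $l\ge1$, we have $\log|\mathcal V_l|\le r_{l-1}$ and

$$
\frac{r_{l-1}}{P_l}\le\frac{C\delta^2r_{l-1}}{kq_{l-1}}=C\delta^2w_{l-1}^2 .
$$

Since $\sum_lP_l^{-1/2}\le CP_J^{-1/2}\le C\delta$, we conclude that

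$$
\Big\|\max_{v\in\mathcal V_0}\Big|\sum_ly_l^\top G_l^\varepsilon\Big|\Big\|_{L^4}\le C\delta. \tag{A.10}
$$

*Step 6: conclusion.* Use $\sum_ly_l=v$, (A.6) and (A.8) to get

$$
\max_v\Big|\sum_ly_l^\top G_l^R-v^\top\Gamma(u)\Big|\le Cc_b^\alpha a+a\zeta',\qquad \|\zeta'\|_{L^8}\le C\lambda_J\le C\delta^{3/4}.
$$

Because $a\le2$, we have $a\zeta'\le c_ba+\zeta'^2/c_b$, and $\|\zeta'^2\|_{L^4}\le C\delta$. Finally, the net property of $\mathcal V_0$ and the definition of $\hat G(u)$ give

$$
\|\hat G(u)-\Gamma(u)\|_{(k)}\le4\max_{v\in\mathcal V_0}|\hat\Gamma[v]-v^\top\Gamma(u)|.
$$

Combining these bounds with (A.9) and (A.10) proves the proposition. ∎

### A.4 Error of the Descent Algorithm

**Proposition A.4.** Let $\vartheta$ be a unit vector. Suppose that $\|\theta_j-\vartheta\|_2\le\eta'$ in every domain supplied to Algorithm 2. Suppose also that $\|\vartheta-x_a-w\|_2\le\eta'$ for some $k$-sparse $w$. Then the output $\hat\vartheta$ satisfies

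$$
\mathbb E\|\hat\vartheta-\vartheta\|_2^2\le C\{\rho^2(k;M,m)+\eta'^2\}.
$$

*Proof.* The loss is at most four. We may therefore assume that $\delta=\rho(k;M,m)\le c_0$ and that $\eta'$ is below a small constant.

*The population step.* Let $x$ satisfy $D=\|x-\vartheta\|_2\le1$. Put $u=\bar x$ and $a=\|u-\vartheta\|_2$. Then $u^\top\vartheta\ge0$ and $a\le2D$.

Let $\Gamma^\circ$ be (4) with $S$ replaced by $g_j(\vartheta^\top X)$. The Lipschitz bound and (A.1) give

$$
\|\Gamma(u)-\Gamma^\circ\|_2\le C\eta',\qquad \|\Gamma^\circ\|_2\le C_1a,\qquad u^\top\Gamma^\circ=0 .
$$

We claim that $\vartheta^\top\Gamma^\circ\ge c_1a^2$. For $u\ne0$, write $\vartheta=u\cos\omega+v\sin\omega$, where $v\perp u$ is a unit vector. Let $V,V'$ be independent copies of $v^\top X$ given $u^\top X=z\in[-1,1]$. Monotonicity and the lower bound on $g_j'$ give

$$
\operatorname{Cov}\{g_j(\vartheta^\top X),\vartheta^\top X\mid z\}\ge\frac{\sin^2\omega}{2L}\,\mathbb E[(V-V')^2\mathbf 1\{|V|,|V'|\le1\}]\ge c\sin^2\omega .
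$$

The claim follows from $\sin^2\omega\ge a^2/2$. For $u=0$, we have $a=1$, and the same argument applies without conditioning.

The vector $x'=(1-\gamma^2)x+\gamma^2u$ is a multiple of $u$. By convexity of the squared norm,

$$
\|x'+\gamma\Gamma^\circ-\vartheta\|_2^2\le(1-\gamma^2)D^2+(\gamma^2-2\gamma c_1+\gamma^2C_1^2)a^2 .
$$

Fix $\gamma\in(0,1)$ with $\gamma\le2c_1/(1+C_1^2)$. Then

$$
\|x'+\gamma\Gamma^\circ-\vartheta\|_2\le(1-\gamma^2/2)D. \tag{A.11}
$$

*Thresholding.* For every vector $y$ and every $k$-sparse $w$,

$$
\|H_{C_ak}(y)-w\|_2\le\{1+(C_a-1)^{-1/2}\}\,\|y-w\|_{((C_a+1)k)}. \tag{A.12}
$$

This is immediate if $C_ak\ge p$. Otherwise, let $\mathcal I$ be the retained set and $\mathcal J$ the support of $w$. The left side is at most $\|(y-w)_{\mathcal I\cup\mathcal J}\|_2+\|y_{\mathcal J\setminus\mathcal I}\|_2$.

The set $\mathcal J\setminus\mathcal I$ has at most $k$ elements, while $\mathcal I\setminus\mathcal J$ has at least $(C_a-1)k$. Every coordinate of $y$ in the first set is no larger in magnitude than every coordinate in the second, where $w$ vanishes. This proves (A.12).

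*The recursion.* Choose $c_b$ with $2C_0c_b^\alpha\le\gamma/8$. Choose $C_a$ with $(C_a-1)^{-1/2}\le\gamma^2/8$, which also ensures $(1-\gamma^2/4)^{t_0}\le\delta$.

We have $\max(M,m)\ge1/\delta$. If $c_0$ is small enough, this exceeds $4t_0^2$, so all batches are well defined. Batch $t$ retains at least a fraction $1/(4t^2)$ of the domains or of the observations. Its rate at level $(C_a+1)k$ is therefore at most $Ct^2\delta$, which is small enough for Proposition A.3.

Each batch is independent of the iterate at which it is used. Apply Proposition A.3 conditionally, and call the remainder $\zeta_t$, so that $\|\zeta_t\|_{L^4}\le Ct^2\delta$. By (A.11) and (A.12), whenever $D\le1$ the next error satisfies

$$
D^+\le\eta'+\Big(1+\frac{\gamma^2}8\Big)\Big\{\Big(1-\frac{3\gamma^2}8\Big)D+C\eta'+\zeta_t\Big\}\le\Big(1-\frac{\gamma^2}4\Big)D+C_2(\eta'+\zeta_t).
$$

The initial error is one. Consider the event that $C_2(\eta'+\zeta_t)\le\gamma^2/4$ for all $t$. By Markov's inequality, its complement has probability at most $Ct_0^9\delta^4\le C\delta^2$. On this event every error is at most one, and the final error is at most

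$$
\delta+C_2\sum_{t=1}^{t_0}(1-\gamma^2/4)^{t-1}(\eta'+\zeta_t).
$$

This expression has $L^2$ norm at most $C(\delta+\eta')$. Normalizing the last iterate at most doubles the error. ∎

Lemma 3.2 is the case $\vartheta=\theta$, $x_a=0$, $k=s$ and $\eta'=\eta$.

## B Proof of Theorem 3.3

If $h\le\sqrt{\log p/n_0}$, then $\|\theta_0-\theta\|_2\le h=\varrho_h$, and Lemma 3.2 gives the result.

Otherwise, let $k=p\wedge\lceil h\sqrt{n_0/\log p}\,\rceil$ and $w=H_k(\theta_0-\theta)$. If $k=p$, then $w=\theta_0-\theta$. If $k<p$, each omitted coordinate has magnitude at most $h/k$, so

$$
\|\theta_0-\theta-w\|_2^2\le h^2/k\le\varrho_h^2.
$$

Condition on the sources. Apply Proposition A.4 to the target with $\vartheta=\theta_0$, $x_a=\tilde\theta$ and $\eta'=\|\tilde\theta-\theta\|_2+\varrho_h$. For a single domain, the first term of (3) is the largest, and thus

$$
\rho^2(k;1,n_0)\le3d_k/n_0\le C\varrho_h^2.
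$$

Taking expectations over the sources and using Lemma 3.2 proves (5). ∎

## C Proof of Theorem 3.4

Fix thresholds in $\ell\mathbb Z\cap[-T,T]$. Let $\Lambda$ be the logistic distribution function. Suppressing the domain index, put

$$
\pi_y(z)=\Lambda(\tau_y-z)-\Lambda(\tau_{y-1}-z),
$$

with $\tau_0=-\infty$ and $\tau_K=\infty$. Categories of probability zero are omitted. Since $|\Lambda''|\le\Lambda'$ and $|\Lambda'''|\le\Lambda'$,

$$
|\pi_y'|\le\pi_y,\qquad |\pi_y''|\le\pi_y,\qquad \pi_y(z)\le e^{|z-z'|}\pi_y(z'). \tag{C.1}
$$

Data processing from the logistic location family also gives $\operatorname{KL}\{\pi(z),\pi(z')\}\le(z-z')^2$.

For a unit vector $v\perp e_1$ and $0\le\delta\le1$, define

$$
\theta(v,\delta)=\sqrt{1-\delta^2}\,e_1+\delta v.
$$

### C.1 A Random Source That Conceals Its Direction

We construct a random source with direction $\theta(v,\delta)$ whose responses appear to follow $e_1$.

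Let $b=\ell/B$ for an integer $B\ge10$, and let $0<a\le b^\alpha$. Let $w_1,\ldots,w_k$ be orthonormal and orthogonal to $e_1$. Put

$$
v=k^{-1/2}\sum_{\iota=1}^kw_\iota,\qquad \delta=\frac{ab}{24\sqrt k}.
$$

For $r=1,\ldots,B$, let $D_r(t)$ be the distance from $t$ to $rb+\ell\mathbb Z$. Define the $\ell$-periodic functions

$$
\phi_r=(1-D_r/b)_+,\qquad \chi_r=1\wedge(3-D_r/b)_+ .
$$

Then $\sum_r\phi_r=1$, and at most six of the $\chi_r$ are nonzero at any point. Write $[t]$ for $t$ clipped to $[-1/2,1/2]$.

Draw independent uniform signs $\xi_r$ and independent uniform indices $\iota_r\in\{1,\ldots,k\}$. Put $\psi=\sum_r\xi_r\chi_r$. The source has covariate density $W$ relative to $N(0,I_p)$ and error distribution function $F$, where

$$
W(x)=\sum_r\phi_r(x_1)\{1+\xi_r[a\,w_{\iota_r}^\top x]\},\qquad F(t)=\Lambda(t)+\frac b{24}\Lambda'(t)\psi(-t).
$$

The thresholds are multiples of the period of $\psi$. With $z=\theta(v,\delta)^\top x$, the response probabilities are therefore

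$$
\pi_y(z)-\frac b{24}\psi(z)\pi_y'(z). \tag{C.2}
$$

The density $W$ is a mixture. We can generate $X_i$ in three steps:

1. Draw $X_{i1}\sim N(0,1)$.
2. Draw a label $R_i=r$ with probability $\phi_r(X_{i1})$.
3. Draw the other coordinates with density $1+\xi_r[a\,w_{\iota_r}^\top x]$ relative to the standard Gaussian law.

We reveal the labels to the statistician, which can only reduce the minimax risk. Write $\mathcal D=\{(X_i,R_i)\}_{i=1}^m$. The laws below are averaged over $(\xi_r,\iota_r)_r$.

**Lemma C.1.** Suppose $mb\le1$ and $k\le b^{-2}$.

1. Every realization of $(W,F)$ satisfies C1–C3, for sufficiently large $\kappa,L$.
2. The conditional law of the responses satisfies
$$
\mathbb E\operatorname{KL}\Big\{\mathcal L(Y_1,\ldots,Y_m\mid\mathcal D),\ \bigotimes_i\pi(X_{i1})\Big\}\le Cm^2b(\delta^2+b^4).
$$
3. If $k=1$, the KL divergence of the law of $\mathcal D$ from its law at $a=0$ is at most $Cm^2ba^4$.

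*Proof of part 1.* Clipping is odd, so $W$ integrates to one. Also $1/2\le W\le3/2$, which gives C1. Since $|\psi|\le6$ and $|\psi'|\le6/b$, we have $\Lambda'/2\le F'\le3\Lambda'/2$. Thus $F$ is a distribution function satisfying C3.

For C2, fix a unit vector $u$. Let $Z\sim N(0,I_p-uu^\top)$, and put $x=zu+Z$ and $x'=z'u+Z$ for $z,z'\in[-1,1]$. With $\varphi$ the standard normal density,

$$
f(z)=\varphi(z)\,\mathbb EW(x),\qquad \nu(z)=\varphi(z)\,\mathbb E\{xW(x)\}.
$$

By Cauchy–Schwarz in each direction, it suffices to show $\|W(x)-W(x')\|_{L^2}\le C|z-z'|^\alpha$. We have

$$
|W(x)-W(x')|\le a|z-z'|+a\sum_r|\phi_r(x_1)-\phi_r(x_1')|\,|w_{\iota_r}^\top x|.
$$

Given $Z_1$, the weights in the sum are fixed and total at most $2\min(1,|z-z'|/b)$. Each $w_\iota^\top x$ has conditional second moment at most $C(1+\tilde Z_1^2)$. Here $\tilde Z_1$ is the standardized $Z_1$, or zero if $Z_1$ is degenerate. Minkowski's inequality and $a\le b^\alpha$ now give

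$$
\|W(x)-W(x')\|_{L^2}\le Ca\min(1,|z-z'|/b)\le C|z-z'|^\alpha .
$$

*Proof of part 3.* The labels are independent and identically distributed, independent of $(\xi_r,\iota_r)_r$, and satisfy $\mathbb P(R_i=r)\le Cb$. Given the labels, the groups of observations with different labels are independent. Let $N_r$ be the size of group $r$.

We treat general $k$ for later use. For a group of size $n$, define

$$
Z_\iota^\pm=\prod_{i:R_i=r}(1\pm[a\,w_\iota^\top X_i]),\qquad V=\frac1{2k}\sum_\iota(Z_\iota^++Z_\iota^-),\qquad V^-=\frac1{2k}\sum_\iota(Z_\iota^+-Z_\iota^-).
$$

The last $p-1$ coordinates of the group have density $V$ relative to the standard Gaussian law. Let $\mathbb E_*$ denote expectation under that Gaussian law, and put $\sigma^2=\mathbb E_*[a\,w_1^\top X]^2\le a^2$. Then

$$
\mathbb E_*(Z_\iota^\pm)^2=(1+\sigma^2)^n,\qquad \mathbb E_*Z_\iota^+Z_\iota^-=(1-\sigma^2)^n. \tag{C.3}
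$$

For $k=1$, the divergence of the group is at most

$$
\log\mathbb E_*V^2=\log\sum_{i\ge0}\binom n{2i}\sigma^{4i}\le n(n-1)a^4.
$$

Part 3 follows from $\sum_r\mathbb EN_r(N_r-1)\le Cm^2b$.

*Proof of part 2.* We proceed in four steps.

*(a) What the covariates reveal about the signs.* The likelihood of $\mathcal D$ factors over $r$. Hence the signs are independent given $\mathcal D$, with means $\mu_r=V^-/V$.

Under $\mathbb E_*$, the summands of $V^-$ are independent and centered. By (C.3), $\mathbb E_*(V^-)^2\le n2^na^2/k$. Since $V\ge2^{-n}$,

$$
\mathbb E(\mu_r^2\mid R_1,\ldots,R_m)=\mathbb E_*\{(V^-)^2/V\}\le8^{N_r}a^2/k. \tag{C.4}
$$

If no observation other than $i$ has label $r$, then $\mu_r$ equals

$$
\mu_r^{(i)}=\mathbf 1\{R_i=r\}\,k^{-1}\sum_\iota[a\,w_\iota^\top X_i].
$$

Given the labels, the last $p-1$ coordinates of a single $X_i$ are standard Gaussian, because the sign averages out. So $\mu_r^{(i)}$ has conditional second moment at most $a^2/k$.

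Let $N_r'$ count the observations other than $i$ with label $r$. It is independent of $R_i$. Since $mb\le1$,

$$
\mathbb E\,8^{N_r'}\mathbf 1\{N_r'\ge1\}\le2(e^{Cmb}-1)\le Cmb.
$$

Together with (C.4), this gives

$$
\mathbb E\{(\mu_r-\mu_r^{(i)})^2\mid R_i\}\le Cmb\,a^2/k. \tag{C.5}
$$

*(b) What earlier responses reveal.* Put $z_i=\theta(v,\delta)^\top X_i$ and

$$
\upsilon_{ri}=\mathbb E(\xi_r\mid\mathcal D,Y_{<i})-\mu_r.
$$

Work conditionally on $\mathcal D$, and let $\mathsf I$ denote mutual information. Pinsker's inequality and the conditional independence of the signs give

$$
\mathbb E(\upsilon_{ri}^2\mid\mathcal D)\le2\,\mathsf I(\xi_r;Y_{<i})\le2\,\mathsf I\{\xi_r;Y_{<i}\mid(\xi_{r'})_{r'\ne r}\}\le Cb^2\sum_{i'<i}\chi_r(z_{i'}).
$$

For the last inequality, bound the information by the largest divergence between the laws for $\xi_r=1$ and $\xi_r=-1$. By (C.1) and (C.2), response $i'$ contributes at most $Cb^2\chi_r(z_{i'})^2$ to that divergence.

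Given $W$, the $z_i$ are independent and satisfy $\mathbb E\{\chi_r(z_i)\mid W\}\le Cb$. Since $\sum_r\chi_r\le6$, we obtain

$$
\mathbb E\Big\{\sum_r\chi_r(z_i)\upsilon_{ri}\Big\}^2\le Cb^2\sum_{i'<i}\sum_r\mathbb E\chi_r(z_i)\chi_r(z_{i'})\le Cmb^3. \tag{C.6}
$$

*(c) The divergence of one response.* By (C.2), the law of $Y_i$ given $(\mathcal D,Y_{<i})$ is $\pi(z_i)-t_i\pi'(z_i)$, where

$$
t_i=\frac b{24}\sum_r\chi_r(z_i)(\mu_r+\upsilon_{ri}),\qquad |t_i|\le\frac14 .
$$

Let $\mathcal H_i$ be its divergence from $\pi(X_{i1})$. Put $\Delta_i=z_i-X_{i1}$, so that

$$
|\Delta_i-\delta v^\top X_i|\le\delta^2|X_{i1}|.
$$

Let $\mathcal G_i$ be the event that $|\Delta_i|\le b$ and $\max_\iota|a\,w_\iota^\top X_i|\le1/2$. Since $\delta\le ab$, $a\le b^\alpha$ and $k\le b^{-2}$,

$$
\mathbb P(\mathcal G_i^c)\le Cke^{-c/a^2}\le Cb^{10}.
$$

By (C.1), we always have $\mathcal H_i\le1+|\Delta_i|$. Cauchy–Schwarz gives $\mathbb E\mathcal H_i\mathbf 1_{\mathcal G_i^c}\le Cb^5$.

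On $\mathcal G_i$, expand $\pi(z_i-\Delta_i)$ about $z_i$ and bound the KL divergence by the $\chi^2$ divergence. By (C.1),

$$
\mathcal H_i\le C\{(t_i-\Delta_i)^2+\Delta_i^4\}. \tag{C.7}
$$

*(d) Cancellation.* On $\mathcal G_i$, we have $\chi_{R_i}(z_i)=1$, and no clipping occurs for $X_i$. Therefore

$$
\frac b{24}\sum_r\chi_r(z_i)\mu_r^{(i)}=\delta v^\top X_i .
$$

This cancels the leading part of $\Delta_i$. Moreover, on $\mathcal G_i$, $\chi_r(z_i)$ vanishes unless $r$ lies in the set $\mathcal R_i$ of nine labels within four cyclic steps of $R_i$. Hence

$$
|t_i-\Delta_i|\le\delta^2|X_{i1}|+\frac b{24}\sum_{r\in\mathcal R_i}|\mu_r-\mu_r^{(i)}|+\frac b{24}\Big|\sum_r\chi_r(z_i)\upsilon_{ri}\Big|.
$$

Combining (C.5)–(C.7) with the bound on $\mathcal G_i^c$ gives

$$
\mathbb E\mathcal H_i\le C(\delta^4+mb\delta^2+mb^5).
$$

Since $\delta^2\le b$, summing over $i$ by the chain rule proves part 2. ∎

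### C.2 Proof of the Minimax Bound

We use two standard facts.

*Packing.* For $1\le k\le p'$, there is a set of at least two vectors in $\{0,\pm k^{-1/2}\}^{p'}$, each with exactly $k$ nonzero entries, with pairwise distances at least $c$ and log-cardinality at least $ck\log(ep'/k)$. This is the Varshamov–Gilbert bound (Massart, 2007, Lemmas 4.7 and 4.10).

*Testing.* Suppose a family of $H\ge2$ laws has divergence at most $(\log H)/20$ from one common law. Then every test among them has average error probability at least $1/4$. This follows from Fano's inequality if $H\ge3$, and from Pinsker's inequality if $H=2$.

In each construction below, $\theta_0=\theta(v,\delta)$, where $v$ ranges over a packing orthogonal to $e_1$. The target has the logistic link and standard Gaussian covariates. Its sample has divergence at most $Cn_0\delta^2$ from the sample with direction $e_1$. Once the testing condition is verified, the minimax risk is at least $c\delta^2$.

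Where random sources are used, they are drawn independently. This is permitted because the maximum risk over $\Theta$ is at least any Bayes risk over $\Theta$. Unless stated otherwise, the sources are logistic with standard Gaussian covariates. Let $c_*>0$ be a sufficiently small constant.

In constructions (i)–(iv), the log-cardinality of the packing is at least $cs$. All their requirements remain true when $\delta$, or $b$, is decreased. We may therefore also impose $\delta^2\le c_*s/n_0$, which makes the target divergence small enough. Restricting $b$ to the values $\ell/B$ affects only constants.

**(i) The aligned term.** Let all directions, including $\theta$, equal $\theta(v,\delta)$. Let $v$ range over an $(s-1)$-sparse packing in dimension $p-1$, whose log-cardinality is at least $cd$. The source divergence is at most $CN\delta^2$. Thus any $\delta^2\le c_*d/N$ is admissible.

**(ii) Hidden oscillation.** Suppose the second term of $\rho^2$ is the largest. Then $m(d/P)^{1/5}\le1$. Use the same packing and directions as in (i). Draw the sources from Section C.1 with $k=1$, $w_1=v$ and $a=b$, where $b\le c_*(d/P)^{1/5}$.

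As the common law, take $\mathcal D$ at $a=0$ with responses drawn from $\pi(X_{i1})$. By parts 2 and 3 of Lemma C.1, the source divergence is at most $CPb^5\le Cc_*^5d$. Here $\delta=b^2/24$, so $\delta^2$ can be of order $(d/P)^{4/5}$.

**(iii) Visible oscillation.** Suppose the third term of $\rho^2$, denoted by $\delta_*^2$, is the largest. Put $b_*=(s^2/P)^{1/(3+2\alpha)}$, so that

$$
\delta_*^2=\frac s{Pb_*}=\frac{b_*^{2+2\alpha}}s.
$$

The inequality $\delta_*^2\ge s/N$ gives $mb_*\le1$. The inequality $\delta_*^2\ge(s/P)^{4/5}$ gives $b_*^4\le\delta_*^2$, and hence $s\le b_*^{-2}$.

Draw the sources from Section C.1 with $b\le c_*b_*$, $a=b^\alpha$, $k=s-1$ and $w_\iota=\epsilon_\iota e_{\iota+1}$. The sign vector $\epsilon$ ranges over a packing of $\{-1,1\}^k$. Again, all directions equal $\theta(v,\delta)$.

The law of $\mathcal D$ does not depend on $\epsilon$, because $(\xi_r\epsilon_{\iota_r},\iota_r)$ has the same distribution as $(\xi_r,\iota_r)$. As the common law, take this law of $\mathcal D$ with responses drawn from $\pi(X_{i1})$. By part 2 of Lemma C.1, the source divergence is at most

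$$
CPb(\delta^2+b^4)\le Cc_*Pb_*\delta_*^2=Cc_*s.
$$

Here $\delta=b^{1+\alpha}/(24\sqrt k)$, so $\delta^2$ can be of order $\delta_*^2$.

**(iv) Source heterogeneity.** Give every source the direction $e_1$. Let $\theta=\theta_0=\theta(v,\delta)$, with the packing of (i). The source law does not depend on $v$, and (2) holds for $\delta\le\eta/2$.

Constructions (i)–(iv) together give the lower bound $c\{(\rho^2+\eta^2)\wedge s/n_0\}$.

**(v) Target shift.** This is the usual construction for an $\ell_1$ shift (Li et al., 2022; Fu and Yang, 2026). Let $\theta$ and all source directions equal $e_1$. Put

$$
k=1\vee\lfloor h\sqrt{n_0/\log p}\rfloor,\qquad \delta=c_*\min\big(h/\sqrt k,\ \sqrt{k\log p/n_0}\big).
$$

Since $k\le p^{\alpha_0}$, a $k$-sparse packing in dimension $p-1$ has log-cardinality at least $ck\log p$. The target divergence is at most $Cc_*^2k\log p$. Also,

$$
\|\theta_0-e_1\|_1\le\delta^2+\sqrt k\,\delta\le h.
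$$

Since $\delta^2\asymp\varrho_h^2$, this gives the lower bound $c\varrho_h^2$.

Taking the largest of these bounds proves (6). ∎

## D Proofs of Theorem 3.8 and Proposition 3.9

*Proof of Theorem 3.8.* Put $D=X-X'$ and use $x_+=(|x|+x)/2$. By symmetry, $\mathbb E[|S-S'|\mathbf 1\{u^\top D<0\}]$ does not depend on $u$. Since $g_0$ is nondecreasing,

$$
\mathcal E_0(u)=\tfrac12\,\mathbb E\big[|g_0(\theta_0^\top X)-g_0(\theta_0^\top X')|\,\mathbf 1\{(u^\top D)(\theta_0^\top D)<0\}\big].
$$

Project onto a plane containing $u$ and $\theta_0$. For a nonnegative radial weight $q$ on this plane, polar coordinates give

$$
\int|\the\theta_0^\top t|\,\mathbf 1\{(u^\top t)(\theta_0^\top t)<0\}\,q(\|t\|_2)\,dt=\|u-\theta_0\|_2^2\int_0^\infty r^2q(r)\,dr .
$$

By C1, the projected $D$ has density at most $Ce^{-c\|t\|_2^2}$. The Lipschitz bound on $g_0$ gives the upper inequality.

For the lower inequality, restrict to the event that both projected covariates lie in the unit disc. There the difference of the $g_0$ values is at least $|\theta_0^\top D|/L$ in magnitude. On this event, the projected $D$ has subdensity at least $\pi/(4\kappa^2)$ on the disc of radius $1/2$. The same identity completes the proof. ∎

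*Proof of Proposition 3.9.* The numbers of iterations and levels are logarithmic in the sample size, and the pairs are found by sorting. Only Steps 3–4 of Algorithm 1 need attention. In every target batch, $M=1$ and $b_0\le1/m\le\delta$, so $J=0$.

For part 1, (A.5) gives $b_0^2\le\delta$. Thus $J=0$ in every source batch as well.

For part 2, we have $k=d_k=p$, so $q_l\le c_b<1$ and $r_l<p$. Define $v_l$ and $y_l$ as in Supplement A.3, now for every unit vector $v$. Then $v^\top\hat G(u)=\sum_ly_l^\top G_l$ and $\|y_l\|_2\le1$.

For $l<J$, the vector $y_l$ is orthogonal to the $\lfloor r_l\rfloor$ leading eigenvectors of $\hat A_l$. The eigenvalue of $A_l$ of rank $\lfloor r_l\rfloor+1$ is at most $\operatorname{tr}(A_l)/r_l$. Weyl's inequality gives

$$
\|y_l\|_{A_l}^2\le\operatorname{tr}(A_l)/r_l+2E_l .
$$

This is the bound used in Step 4 when $q_l\le1$.

For $l\ge1$, the vectors $y_l$ lie in a subspace of dimension at most $r_{l-1}$ that is determined by the covariates. A net of its unit sphere gives the bound in Step 5. For $l=0$, use a net of the whole sphere. The remaining steps are unchanged.

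For part 3, replace $\rho(k;M,m)$ throughout the algorithms by $\rho_1$ from (7), evaluated with $d_k$ and the current sample sizes. When $\delta=\rho_1\le1$, the three inequalities in (A.4) still hold. In addition, $\{d_k/(P\delta^2)\}^{1+\alpha}\le\delta$, so $J=0$.

The rate of batch $t$ is again at most $Ct^2$ times the full-sample rate. For a single domain, $\rho_1^2\le2d_k/m$. Supplements A and B therefore apply with $\rho_1$ in place of $\rho$. ∎
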